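# SOLVING REGULAR TWO-STAGE STOCHASTIC VARIATIONAL INEQUALITIES AT A SUPERLINEAR RATE INDEPENDENT OF THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid Newton algorithm is developed for two-stage stochastic variational inequalities with $\nu$ scenarios. The reduced first stage mapping is assumed to be Lipschitz and monotone. At the solution, we assume positive definite generalized Jacobians, semismooth data and strongly regular second stage problems. The algorithm converges globally, and all but a bounded number of its iterations are superlinear. This bound depends on the regularity constants, but not on $\nu$, the probabilities or the margins of strict complementarity. For data with Lipschitz derivatives and a suitable tolerance parameter, accuracy $\epsilon$ is reached with $\nu\log_2\log_2(1/\epsilon)+O(\nu)$ second stage solves. Up to the $O(\nu)$ term, this is optimal among deterministic algorithms with local access to the scenarios. Affine problems under the same assumptions are solved exactly with $O(\nu)$ solves, whereas the projection semismooth Newton algorithm of Wang and Chen can need $\Omega(\nu^2)$.

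**Key words.** stochastic variational inequalities, semismooth Newton, scenario decomposition, superlinear convergence, oracle complexity

**AMS subject classifications.** 90C15, 90C33, 90C60

## 1. Introduction.

Let $\xi$ be a random vector taking the values $\xi_1,\dots,\xi_\nu$ with positive probabilities $p_1,\dots,p_\nu$. We consider the two-stage stochastic variational inequality (SVI) [5] of finding $x\in\mathbb R^n$ and $y_1,\dots,y_\nu\in\mathbb R^m$ such that

$$-\sum_{\ell=1}^\nu p_\ell G_\ell(x,y_\ell)\in\mathcal N_D(x),\tag{1.1}$$

$$-F_\ell(x,y_\ell)\in\mathcal N_{C_\ell}(y_\ell),\qquad \ell=1,\dots,\nu,\tag{1.2}$$

where

- $G_\ell:\mathbb R^{n+m}\to\mathbb R^n$ is Lipschitz continuous;
- $F_\ell:\mathbb R^{n+m}\to\mathbb R^m$ is continuously differentiable;
- $D\subseteq\mathbb R^n$ is nonempty, closed and convex, $C_\ell\subseteq\mathbb R^m$ is a nonempty polyhedron, and $\mathcal N$ denotes the normal cone.

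Affine functions and nonnegative orthants give the two-stage stochastic linear complementarity problem (SLCP). The scenarios often come from sampling, so that $\nu$ is much larger than $n$ and $m$.

Given a solution $\hat y_\ell(x)$ of (1.2) for each $x$, put

$$\hat G_\ell(x)=G_\ell(x,\hat y_\ell(x)),\qquad H(x)=\sum_{\ell=1}^\nu p_\ell\hat G_\ell(x).\tag{1.3}$$

A solution of (1.1)-(1.2) is then obtained from the $n$-dimensional variational inequality (VI)

$$-H(x)\in\mathcal N_D(x).\tag{1.4}$$

One evaluation of $H$ takes $\nu$ second stage solves and will be called a *sweep*.

The progressive hedging algorithm of Rockafellar and Sun [19] converges for monotone SVIs, at a linear rate in the affine case. Recent decomposition methods allow block activation [2] and variable metrics with inexact subproblems [24]. Wang and Chen [23] obtained a superlinear rate with their projection semismooth Newton algorithm (PSNA), which applies Newton steps to (1.4) with an extragradient safeguard. Their main result [23, Theorem 3.3] assumes Lipschitz selections $\hat y_\ell$, strongly regular second stage problems, monotone $\hat G_\ell$, semismooth $G_\ell$, a bounded level set, a polyhedral $D$, and positive definiteness of all matrices in $\sum_\ell p_\ell\partial\hat G_\ell(x^*)$ at the solution $x^*$.

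That theorem is asymptotic and concerns one fixed sample. Each scenario adds kinks to $H$, so the region of fast convergence can shrink as $\nu$ grows, even for perfectly conditioned data. Work on degenerate Newton methods addresses a different restriction. Charisopoulos and Davis [3] replace nonsingularity by an error bound, with estimates that depend on the semismoothness constants of the whole mapping. Lee and Wright [13] allow Hölderian error bounds for continuously differentiable mappings. Among methods that exploit a finite sum, variance reduction gives linear rates under strong monotonicity [1], and the superlinear incremental Newton method of [20] needs smooth summands. We know of no earlier worst-case quadratic rate for (1.1)-(1.2) that is uniform in $\nu$.

In this paper, the Newton step of PSNA is followed by *repairs*, each of which solves one selected scenario again. The resulting algorithm is called PSNA-R. Our contributions are as follows.

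1. PSNA-R converges globally and superlinearly under the hypotheses of [23, Theorem 3.3]. Polyhedrality of $D$ and the level set assumption are dropped, and only $H$ needs to be monotone. The number of iterations that violate the superlinear estimate is bounded in terms of regularity constants, algorithm parameters and the initial error, independently of $\nu$ (Theorem 3.4).
2. If the data also have Lipschitz derivatives and the tolerance parameter is large enough, $\nu\log_2\log_2(1/\epsilon)+O(\nu)$ second stage solves give accuracy $\epsilon$. For affine data and zero tolerance, $O(\nu)$ solves give the exact solution. No strict complementarity or randomness of the sample is assumed.
3. Every deterministic algorithm with local access to the scenarios needs $\nu(\log_2\log_2(1/\epsilon)-7)$ solves in the worst case (Theorem 5.2). Thus the leading term is optimal, including its constant.
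4. A deterministic algorithm with local access to $H$ alone, such as PSNA, needs $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ sweeps in the worst case over $\nu$. It needs $\Omega(\nu)$ sweeps for an exact solution (Theorem 5.1).

Several ingredients come from earlier work. The model keeps one linearization per scenario, as in [20]. The square root threshold for identifying constraints follows Facchinei, Fischer and Kanzow [9]. Fixing signs until the problem becomes linear goes back to Tardos [21] and to the prune-and-search algorithms of Megiddo and Tamir [14, 15], whose constants grow at least exponentially with the coupling dimension. A tree of quadratic forms like ours is used in [11]. Our count of exceptional scales is in the spirit of quantitative differentiation [4], and the lower bounds use resisting oracles [16]. The new ingredient is the repair rule and its analysis in Proposition 3.3.

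Section 2 estimates the error of a scenario linearization. Section 3 presents PSNA-R and proves its convergence. Section 4 verifies the assumptions, with constants independent of $\nu$, for two problem classes. Section 5 contains the lower bounds, and section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\Pi_D$ is the projection onto $D$, $\partial$ is the Clarke Jacobian [6], and $[s]=\{1,\dots,s\}$. The subvector of $u$ indexed by $J$ is $u_J$. Maxima and suprema of empty sets are zero. Positive definite matrices need not be symmetric. All computations are exact.

## 2. Properties of problem (1.1)-(1.2).

In this section, we show that the error of a scenario linearization is controlled by the constraints whose status at the solution is still unknown.

For each $\ell$, fix $s\ge1$ distinct hyperplanes in $\mathbb R^m$. The closures of the components of their complement are called *cells*. We require that, on each cell $\Sigma$, the projection $\Pi_{C_\ell}$ agrees with an affine map $\Pi^\Sigma$ whose linear part $P^\Sigma$ is an orthogonal projector. Let $S_\ell(v)\in\mathbb R^s$ be the vector of signed distances from $v$ to the hyperplanes.

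For $C_\ell=\mathbb R^m_+$ we take $s=m$ and $S_\ell(v)=v$. For a box, $2m$ hyperplanes suffice. For a polyhedron given by $m'$ inequalities, $m'2^{m'}$ suffice. Indeed, for each linearly independent set of active constraints, the optimality conditions of the projection are $m'$ affine inequalities in $v$, and every $v$ satisfies one of these systems. Extra hyperplanes do no harm.

**LEMMA 2.1.** *If $J\subseteq[s]$ contains every hyperplane separating the interiors of two cells $\Sigma$ and $\Sigma'$, then*

$$\|\Pi^\Sigma(v)-\Pi^{\Sigma'}(v)\|\le\sum_{i\in J}|S_\ell(v)_i|\qquad\forall\, v\in\mathbb R^m.$$

*Proof.* Suppose that the cells share a facet in hyperplane $i$. The two affine maps agree on that hyperplane, and $\|P^\Sigma-P^{\Sigma'}\|\le1$. Hence they differ at $v$ by at most $|S_\ell(v)_i|$. In general, a generic segment between the interiors crosses the separating hyperplanes one at a time, each exactly once. Add the corresponding estimates. ∎

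Define

$$\zeta_\ell(z)=(z,\hat y_\ell(z)),\qquad v_\ell(z)=\hat y_\ell(z)-F_\ell(\zeta_\ell(z)),\qquad u_\ell(z)=S_\ell(v_\ell(z)).$$

By (1.2), $\hat y_\ell(z)=\Pi_{C_\ell}(v_\ell(z))$, so $v_\ell$ is the variable of Robinson's normal map [18]. The Jacobian of this map on a cell is

$$K_\ell(z,\Sigma)=\nabla_yF_\ell(\zeta_\ell(z))P^\Sigma+I-P^\Sigma.$$

We allow two choices for the set $\mathcal V_\ell(z)$ of Newton matrices. One is $\partial\hat G_\ell(z)$, as in [23]. The other consists of the *chain rule matrices*

$$Z\begin{pmatrix}I\\-P^\Sigma K_\ell(z,\Sigma)^{-1}\nabla_xF_\ell(\zeta_\ell(z))\end{pmatrix},\qquad Z\in\partial G_\ell(\zeta_\ell(z)),\quad \Sigma\ni v_\ell(z).\tag{2.1}$$

A *call* to scenario $\ell$ at $z\in D$ computes $\hat y_\ell(z)$ and the affine maps

$$\begin{aligned}\tilde g_\ell(x)&=\hat G_\ell(z)+V_\ell(x-z),\\ \tilde u_\ell(x)&=S_\ell\big(v_\ell(z)-K_\ell(z,\Sigma)^{-1}\nabla_xF_\ell(\zeta_\ell(z))(x-z)\big),\end{aligned}\tag{2.2}$$

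for any $V_\ell\in\mathcal V_\ell(z)$ and any cell $\Sigma\ni v_\ell(z)$. Thus a call is one second stage solve together with its sensitivity matrices. We refer to $z$ as the *anchor* of (2.2). If $K_\ell(z,\Sigma)$ is singular, the call returns function values only.

**ASSUMPTION 2.1.** *There are $\kappa\ge1$ and an open set $\mathcal D\supseteq D$ such that each $G_\ell$ is $\kappa$-Lipschitz and each $\hat y_\ell$ is a $\kappa$-Lipschitz selection of solutions of (1.2) on $\mathcal D$. The function $H$ is monotone on $D$, and (1.4) has a solution $x^*$.*

**ASSUMPTION 2.2.** *There are an open ball $\mathcal B\subseteq\mathcal D$ with center $x^*$ and radius $\delta$, and a continuous nondecreasing function $\omega$ with $\omega(0)=0$, such that the following hold for all $\ell$.*

*(i) $\|\nabla F_\ell(\zeta_\ell(z))\|\le\kappa$ and $\|K_\ell(z,\Sigma)^{-1}\|\le\kappa$ for all $z\in\mathcal B$ and all cells $\Sigma$ that meet $v_\ell(\mathcal B)$.*

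*(ii) $H$ is strongly monotone on $\mathcal B$ with modulus $1/\kappa$. Moreover, $h^T(\sum_\ell p_\ell V_\ell)h\ge\|h\|^2/\kappa$ for all $h$ whenever $V_\ell\in\mathcal V_\ell(z_\ell)$ and $z_1,\dots,z_\nu\in\mathcal B$.*

*(iii) For $z\in\mathcal B$, $\zeta=\zeta_\ell(z)$, $\zeta^*=\zeta_\ell(x^*)$ and $Z\in\partial G_\ell(\zeta)$, the vectors*

$$G_\ell(\zeta)+Z(\zeta^*-\zeta)-G_\ell(\zeta^*),\qquad F_\ell(\zeta)+\nabla F_\ell(\zeta)(\zeta^*-\zeta)-F_\ell(\zeta^*)$$

*have norm at most $\omega(\|z-x^*\|)\|z-x^*\|$.*

The function $\omega$ measures the nonlinearity of the data $G_\ell,F_\ell$ and is unaffected by the kinks of $\hat y_\ell$. We can take $\omega=0$ for affine data, and $\omega(t)=\Gamma t$ for data with Lipschitz derivatives. The next proposition shows that Assumption 2.2 follows from the hypotheses of [23, Theorem 3.3].

**PROPOSITION 2.2.** *Let Assumption 2.1 hold, and let all matrices in $\sum_\ell p_\ell\partial\hat G_\ell(x^*)$ be positive definite. Suppose that each $G_\ell$ is semismooth at $\zeta_\ell(x^*)$ and each second stage problem is strongly regular there [17]. That is, with $\mathcal C_\ell$ its critical cone,*

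$$0\in q+\nabla_yF_\ell(\zeta_\ell(x^*))h+\mathcal N_{\mathcal C_\ell}(h)\tag{2.3}$$

*has a unique solution $h$ for every $q$. Then Assumption 2.2 holds with $\mathcal V_\ell=\partial\hat G_\ell$, after enlarging $\kappa$ if necessary.*

*Proof.* Let $\Psi(d)=\nabla_yF_\ell(\zeta_\ell(x^*))\Pi_{\mathcal C_\ell}(d)+d-\Pi_{\mathcal C_\ell}(d)$. If $\Psi(d)=-q$, then $\Pi_{\mathcal C_\ell}(d)$ solves (2.3), and this determines $d$. So $\Psi$ is injective. By [8, Theorem 4.1.1],

$$\Pi_{C_\ell}(v_\ell(x^*)+d)=\hat y_\ell(x^*)+\Pi_{\mathcal C_\ell}(d)\quad\text{for small }d.$$

For a cell $\Sigma\ni v_\ell(x^*)$, therefore, $\Psi$ agrees with $K_\ell(x^*,\Sigma)$ on a set with nonempty interior. Hence this matrix is nonsingular. For small $\delta$ no other cell meets $v_\ell(\mathcal B)$, and (i) follows by continuity.

The matrix inequality in (ii) follows from compactness and outer semicontinuity of the Clarke Jacobians. It implies strong monotonicity by the mean value theorem [6, Proposition 2.6.5]. Finally, both vectors in (iii) are $o(\|z-x^*\|)$, by semismoothness and the Lipschitz continuity of $\zeta_\ell$. This gives $\omega$. ∎

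For the rest of this section, Assumptions 2.1 and 2.2 hold. Put

$$\beta=4s^2\kappa^4,\qquad a_{\ell i}=|u_\ell(x^*)_i|.$$

We call $a_{\ell i}$ a *margin*. Margins may be zero or arbitrarily small. A set $J\subseteq[s]$ is *valid* for scenario $\ell$ at $z$ if $u_\ell(z)_i\,u_\ell(x^*)_i>0$ for all $i\notin J$.

**PROPOSITION 2.3.** *Let (2.2) have anchor $z\in\mathcal B$. Then $u_\ell$ is $\beta$-Lipschitz on $\mathcal B$ and $\tilde u_\ell$ is $\beta$-Lipschitz on $\mathbb R^n$. If $J$ is valid at $z$ and*

$$\tau=\omega(\|z-x^*\|)\|z-x^*\|,\qquad b=\max_{i\in J}a_{\ell i},\qquad e=\|\tilde u_\ell(x^*)_J\|,$$

*then*

$$\kappa\|\tilde g_\ell(x^*)-\hat G_\ell(x^*)\|\le\beta(b+\tau),\tag{2.4}$$

$$e\le\beta(b+\tau),\qquad b\le\beta(e+\tau).\tag{2.5}$$

*Proof.* We omit the index $\ell$. The map $S$ is $\sqrt s$-Lipschitz. By the chain rule along segments, $v$ is $3\kappa^2$-Lipschitz on $\mathcal B$. Together with $\|K^{-1}\nabla_xF\|\le\kappa^2$, this proves the Lipschitz estimates.

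Write $\zeta=\zeta(z)$ and $v^*=v(x^*)$, and let $F_x,F_y$ be the partial Jacobians at $\zeta$. For any cell $\Sigma'$, define

$$\Phi^{\Sigma'}(v')=F(\zeta)+F_x(x^*-z)+F_y(\Pi^{\Sigma'}(v')-\hat y(z))+v'-\Pi^{\Sigma'}(v').$$

This map is affine with linear part $K(z,\Sigma')$. Let $\Sigma\ni v(z)$ be the cell used in (2.2), let $\Sigma^*\ni v^*$, and put $\tilde v=v(z)-K(z,\Sigma)^{-1}F_x(x^*-z)$. Then

$$\Phi^\Sigma(\tilde v)=0,\qquad\|\Phi^{\Sigma^*}(v^*)\|\le\tau,$$

where the inequality is Assumption 2.2(iii). Since $J$ is valid, Lemma 2.1 gives

$$\|\Phi^\Sigma(v')-\Phi^{\Sigma^*}(v')\|\le2\kappa\sum_{i\in J}|S(v')_i|.$$

We apply this with $v'=v^*$ and with $v'=\tilde v$ in the identities

$$K(z,\Sigma)(v^*-\tilde v)=\Phi^\Sigma(v^*),\qquad K(z,\Sigma^*)(v^*-\tilde v)=\Phi^{\Sigma^*}(v^*)-\Phi^{\Sigma^*}(\tilde v).$$

It follows that

$$\|\tilde v-v^*\|\le\kappa\tau+2s\kappa^2\min\{b,e\}.\tag{2.6}$$

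Now (2.5) follows from $e\le\sqrt s\,(b+\|\tilde v-v^*\|)$ and $b\le e+\|\tilde v-v^*\|$.

By (2.6) and Lemma 2.1, we also have $\|\Pi^\Sigma(\tilde v)-\hat y(x^*)\|\le3s\kappa^2(b+\tau)$. This argument applies to every cell $\Sigma\ni v(z)$. For the chain rule matrix $V$ built from $Z$ and $\Sigma$,

$$\hat G(z)+V(x^*-z)-\hat G(x^*)=\big[G(\zeta)+Z(\zeta^*-\zeta)-G(\zeta^*)\big]+Z\begin{pmatrix}0\\ \Pi^\Sigma(\tilde v)-\hat y(x^*)\end{pmatrix}.$$

The right side has norm at most $4s\kappa^3(b+\tau)$. This proves (2.4) for chain rule matrices.

To treat $\partial\hat G(z)$, suppose first that $\hat G$ is differentiable at $z$, and let $h=x^*-z$. Choose $t_j\downarrow0$ such that all $v(z+t_jh)$ lie in one cell $\Sigma$ and $(v(z+t_jh)-v(z))/t_j$ has a limit $\dot v$. Then $v(z)\in\Sigma$, and the corresponding quotients of $\hat y$ tend to $P^\Sigma\dot v$. The definition of $v$ gives $K(z,\Sigma)\dot v=-F_xh$. By the mean value theorem and outer semicontinuity of $\partial G$,

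$$\nabla\hat G(z)h=Z\begin{pmatrix}h\\P^\Sigma\dot v\end{pmatrix}\quad\text{for some }Z\in\partial G(\zeta).$$

Thus $\nabla\hat G(z)$ agrees on $h$ with a chain rule matrix and satisfies (2.4).

For arbitrary $z\in\mathcal B$, the set $J$ remains valid at nearby points and $\omega$ is continuous. Limits and convex combinations of nearby Jacobians therefore give (2.4) for all of $\partial\hat G(z)$. ∎

We also need the usual error bound for the residual $Q(x)=x-\Pi_D(x-H(x))$.

**LEMMA 2.4.** *For all $x\in D$,*

$$\min\{\delta,\|x-x^*\|\}\le\beta\|Q(x)\|,\qquad\|Q(x)\|\le\beta\|x-x^*\|.$$

*Proof.* The function $H$ is $2\kappa^2$-Lipschitz, which gives the second inequality. Let $h=x-x^*$ and $q=Q(x)$. Adding $(H(x)-q)^T(q-h)\ge0$ and $H(x^*)^T(h-q)\ge0$ yields

$$h^T(H(x)-H(x^*))\le(2\kappa^2+1)\|h\|\|q\|.$$

Monotonicity on the segment $[x^*,x]$ and strong monotonicity on $\mathcal B$ bound the left side below by $\|h\|\min\{\delta,\|h\|\}/\kappa$. ∎

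## 3. The hybrid Newton algorithm with repairs.

For each scenario, we store a linearization (2.2) and a set $J_\ell\subseteq[s]$ of undecided indices. Different scenarios may have different anchors. Define

$$\tilde H(w)=\sum_\ell p_\ell\tilde g_\ell(w),\qquad e_\ell(w)=\|\tilde u_\ell(w)_{J_\ell}\|,\qquad E(w)=\Big(\sum_\ell p_\ell e_\ell(w)^2\Big)^{1/2}.$$

The error of $\tilde H$ is governed by the mean of the undecided margins, whereas $E$ estimates their root mean square. Unless substantial probability is concentrated at one scale, the mean is much smaller. A scenario with $e_\ell\ge E$ then contains an index whose sign can be decided correctly.

**Algorithm 3.1. The Newton Step with Repairs**

**Step 0:** The input is $x\in D$ with $r=\|Q(x)\|>0$, a sweep at $x$, and a tolerance parameter $\theta\ge0$. Use the linearizations anchored at $x$ and set $J_\ell=\{i:|u_\ell(x)_i|\le\sqrt r\}$.

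**Step 1:** If a linearization is unavailable or $\sum_\ell p_\ell V_\ell$ is not positive definite, report failure. Otherwise compute the solution $w$ of

$$-\tilde H(w)\in\mathcal N_D(w).\tag{3.1}$$

**Step 2:** If $E(w)\le\theta r^2$, return $w$.

**Step 3 (repair):** Choose $\ell$ with $e_\ell(w)\ge E(w)$. Call scenario $\ell$ at $w$ and replace its linearization. Delete from $J_\ell$ one index that maximizes $|u_\ell(w)_i|$ over $i\in J_\ell$. Go to Step 1.

**LEMMA 3.1.** *Algorithm 3.1 makes at most $s\nu$ repairs. After $O(\nu sn^2)$ operations of initialization, each repair needs one call, one execution of Step 1 and $O(n^2(s+\log\nu))$ further operations.*

*Proof.* A selected scenario has $e_\ell(w)>0$. Hence $J_\ell$ is nonempty and loses an index.

Place the scenarios at the leaves of a balanced binary tree. At each node, store the sum of the $p_\ell$ below it and the coefficients of the quadratic function $\sum p_\ell e_\ell(\cdot)^2$ over the same leaves. The ratio of the second quantity at $w$ to the first is $E(w)^2$ at the root. At each inner node, it is a convex combination of the ratios at the children. Descending to a child with the larger ratio therefore finds a suitable $\ell$ in $O(n^2\log\nu)$ operations. A repair changes one leaf, its ancestors and one summand of $\tilde H$. ∎

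Let $L_H$ be a Lipschitz constant of $H$. The extragradient operator [12] is

$$T_\alpha(x)=\Pi_D(x-\alpha H(\pi(x))),\qquad\pi(x)=\Pi_D(x-\alpha H(x)).$$

The outer iteration follows [23]. We add a bound that makes the accepted Newton steps summable; compare [22].

**Algorithm 3.2. PSNA-R**

**Step 0:** Choose $x^0\in D$, $\eta\in(0,1)$, $\theta\ge0$ and $\alpha\in(0,1/L_H)$. Make a sweep at $x^0$ and set $k=0$.

**Step 1:** Let $r_k=\|Q(x^k)\|$. If $r_k=0$, stop.

**Step 2:** Run Algorithm 3.1 at $x^k$. If it returns $w$ with

$$\|w-x^k\|\le\sqrt{r_k},\qquad\|Q(w)\|\le\eta r_k,\tag{3.2}$$

accept $x^{k+1}=w$ and go to Step 4.

**Step 3:** Iterate $T_\alpha$ from $x^k$. Let $x^{k+1}$ be the first point with residual norm at most $\eta r_k$.

**Step 4:** Keep the sweep that was used to evaluate $Q(x^{k+1})$. Increase $k$ by one and go to Step 1.

Write $\rho_k=\|x^k-x^*\|$.

**THEOREM 3.2.** *Under Assumption 2.1, PSNA-R is well defined, and it stops at or converges to a solution of (1.4). Moreover, $\rho_k\le\rho_0+\sqrt{r_0}/(1-\sqrt\eta)$, and Step 3 applies $T_\alpha$ at most*

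$$\frac{\rho_k^2}{(1-\alpha^2L_H^2)\min\{1,\alpha^2\}\,\eta^2r_k^2}\tag{3.3}$$

*times in iteration $k$.*

*Proof.* For $x\in D$ and any solution $\bar x$, we have [8, Lemma 12.1.10 and Proposition 10.3.6]

$$\|T_\alpha(x)-\bar x\|^2\le\|x-\bar x\|^2-(1-\alpha^2L_H^2)\|x-\pi(x)\|^2,\qquad\|x-\pi(x)\|\ge\min\{1,\alpha\}\|Q(x)\|.$$

Summation over Step 3 gives (3.3). Hence $r_k\le\eta^kr_0$, and

$$\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|+\sqrt{r_k}.$$

This proves the bound on $\rho_k$ and shows that $\|x^k-\bar x\|$ converges for each solution $\bar x$. An accumulation point exists and is a solution because $r_k\to0$. Taking it as $\bar x$ completes the proof. ∎

We turn to the rate. Put

$$\gamma=\frac1{128\beta^4},\qquad\varphi_\ell(t)=\max\{a_{\ell i}:a_{\ell i}\le t\},\qquad\varphi(t)=\sum_\ell p_\ell\varphi_\ell(t).$$

These quantities appear only in the analysis. The next proposition shows that one run of Algorithm 3.1 passes through a whole range of scales on which $\varphi(t)/t$ is small, however long that range is.

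**PROPOSITION 3.3.** *Let Assumptions 2.1 and 2.2 hold. Let $x\in D\cap\mathcal B$, $\rho=\|x-x^*\|>0$, $r=\|Q(x)\|$ and $\tau=\omega(\rho)\rho$. Suppose that $2\beta\rho\le\sqrt r$ and that $\sigma\in[0,\rho]$ satisfies*

$$\varphi(t)+\tau\le\gamma^2\max\{t,\sigma\}\qquad\forall\, t\in[0,\beta\rho].\tag{3.4}$$

*Then Algorithm 3.1 returns a point $w$ with $\|w-x^*\|\le\max\{\sigma,\theta r^2\}$. If also $2\beta\sigma\le\theta r^2$, every index $(\ell,i)$ deleted by a repair satisfies*

$$\frac{\theta r^2}{16\beta^3}\le a_{\ell i}\le2\sqrt r.\tag{3.5}$$

*Proof.* Number the executions of Step 1 as stages $j=0,1,\dots$. Let $w^j$ be the solution of (3.1) at stage $j$, and put

$$\Delta_j=\kappa\sum_\ell p_\ell\|\tilde g_\ell(x^*)-\hat G_\ell(x^*)\|,$$

using the linearizations of that stage.

*Stability.* If an anchor is within $R\le\rho$ of $x^*$, then $\{i:a_{\ell i}\le\beta R\}$ is valid there. By (2.4),

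$$\kappa\|\tilde g_\ell(x^*)-\hat G_\ell(x^*)\|\le\beta(\varphi_\ell(\beta R)+\tau).\tag{3.6}$$

Suppose that all anchors at stage $j$ are within $\rho$ of $x^*$. By Assumption 2.2, Step 1 succeeds. The VIs for $w^j$ and $x^*$ give

$$\kappa^{-1}\|w^j-x^*\|^2\le(H(x^*)-\tilde H(x^*))^T(w^j-x^*).$$

Hence, by (3.4) and (3.6),

$$\|w^j-x^*\|\le\Delta_j\le\beta^2\gamma^2\rho\le\rho.\tag{3.7}$$

By induction, the algorithm never fails and (3.7) holds at every stage.

Let $R_j=\max_{j'\ge j}\Delta_{j'}$. Every linearization used after stage $j$ was either present at stage $j$ or has its anchor within $R_j$ of $x^*$. Thus (3.4) and (3.6) give $R_j\le\Delta_j+\beta\gamma^2(\beta R_j+\sigma)$, and so

$$R_j\le2\Delta_j+2\beta\gamma^2\sigma.\tag{3.8}$$

This estimate holds whether or not the deletions are correct.

*Sound stages.* Call stage $j$ *sound* if, for every $\ell$, the set $J_\ell$ is valid at the current anchor and $a_{\ell i}>\beta R_j$ for all $i\notin J_\ell$. Stage 0 is sound, since $|u_\ell(x)_i|>\sqrt r\ge2\beta\rho$ implies $a_{\ell i}>\beta\rho$.

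At a sound stage, put

$$b_\ell=\max_{i\in J_\ell}a_{\ell i},\qquad b=\Big(\sum_\ell p_\ell b_\ell^2\Big)^{1/2},\qquad\bar b=\max\{b,\sigma\}.$$

Splitting the sum according to whether $b_\ell\le b/\gamma$ gives

$$\sum_\ell p_\ell b_\ell\le\varphi(b/\gamma)+\gamma b.$$

If $b/\gamma\le\beta\rho$, then (2.4) and (3.4) imply $\Delta_j\le2\beta\gamma b+\beta\gamma^2\sigma$. If $b/\gamma>\beta\rho$, the same bound follows from (3.7). Also, (3.4) at $t=0$ gives $\tau\le\gamma^2\sigma$. By (3.8),

$$\tau+R_j\le4\beta\gamma b+5\beta\gamma^2\sigma\le\frac{\bar b}{16\beta^3}.\tag{3.9}$$

Since $e_\ell$ is $\beta$-Lipschitz, (2.5) and (3.9) yield

$$e_\ell(w^j)\le\beta b_\ell+\frac{\bar b}{16\beta^2},\qquad b_\ell\le\beta e_\ell(w^j)+\frac{\bar b}{16\beta}.\tag{3.10}$$

Minkowski's inequality then gives

$$E(w^j)\le2\beta\bar b,\qquad b\le\beta E(w^j)+\bar b/2.\tag{3.11}$$

*Correctness of a repair.* Suppose that stage $j$ is sound, $b>\sigma$, and a repair is made. By (3.11), the selected scenario has $e_\ell(w^j)\ge E(w^j)\ge b/(2\beta)$. By (3.10), $b_\ell\ge b/(4\beta^2)$. The deleted index maximizes $|u_\ell(w^j)_i|$ over $J_\ell$, so (3.9) gives

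$$a_{\ell i}\ge b_\ell-2\beta R_j\ge\frac b{8\beta^2}>\beta R_j.\tag{3.12}$$

The new anchor is within $R_j$ of $x^*$, and $R_{j+1}\le R_j$. Therefore stage $j+1$ is sound.

*Conclusion.* There are two cases. If a sound stage $j$ has $b\le\sigma$, the output is within $R_j\le\sigma$ of $x^*$ by (3.9). Otherwise all stages are sound and have $b>\sigma$. At the last one, (3.9) and (3.11) give $R_j\le E(w^j)\le\theta r^2$. This proves the first assertion.

If $2\beta\sigma\le\theta r^2$, then (3.11) shows that the algorithm stops at any sound stage with $b\le\sigma$. Every repair therefore satisfies (3.12) and $\theta r^2<E(w^j)\le2\beta b$. This gives the lower bound in (3.5). Step 0 gives $a_{\ell i}\le\sqrt r+\beta\rho\le2\sqrt r$. ∎

We can now prove the main result.

**THEOREM 3.4.** *Let Assumptions 2.1 and 2.2 hold, and put $c=2^{16}\beta^9$. There is a number $\bar N$, depending only on $\kappa,s,\delta,\omega$, on $\eta,\theta,\alpha,L_H$ and on an upper bound for $\rho_0$, such that the following assertions hold for PSNA-R.*

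*(i) Every iteration uses at most $\bar N\nu$ calls. With at most $\bar N$ exceptions, the iterations accept the point of Step 2 and satisfy*

$$\|x^{k+1}-x^*\|\le c\,\big(\omega(\|x^k-x^*\|)+\theta\|x^k-x^*\|\big)\,\|x^k-x^*\|.\tag{3.13}$$

*In particular, PSNA-R stops at $x^*$ or converges to it Q-superlinearly.*

*(ii) Let $\omega(t)=\Gamma t$ and $0<\epsilon\le1/2$. An iterate with $\|x^k-x^*\|\le\epsilon$ is reached within $(s+1)\nu(\log_2\log_2(1/\epsilon)+\bar N)$ calls. If $\theta>0$ and $\theta\ge c\beta^2\Gamma$, the entire run makes at most $\bar N\nu$ repairs, and the bound on the calls improves to*

$$\nu\big(\log_2\log_2(1/\epsilon)+\bar N\big).\tag{3.14}$$

*(iii) If $\omega=0$ and $\theta=0$, PSNA-R stops at $x^*$ after at most $\bar N\nu$ calls.*

*Proof.* In this proof, constants depend only on the quantities listed in the theorem.

(i) By Theorem 3.2 and Lemma 2.4, $\rho_k$ is bounded by a constant. So is $\rho_k/r_k\le\beta\max\{1,\rho_k/\delta\}$. Lemma 3.1 and (3.3) now bound the cost of an iteration.

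Put

$$\lambda=\frac\eta{2\beta^3},\qquad\sigma_k=\max\Big\{\frac{2\omega(\rho_k)\rho_k}{\gamma^2},\ \frac{\theta r_k^2}{2\beta}\Big\}.$$

Since $r_k\le\eta^kr_0$, Lemma 2.4 gives a constant $k_0$ such that, for $k\ge k_0$,

$$\rho_k\le\beta r_k<\delta,\qquad2\beta\rho_k\le\sqrt{r_k},\qquad\sigma_k\le\lambda\rho_k.$$

For these $k$, define

$$\mathcal T=\{t>0:\varphi(t)>\gamma^2t/2\},\qquad\bar t_k=\sup\big(\mathcal T\cap(0,\beta\rho_k]\big).$$

Suppose that $\bar t_k\le\lambda\rho_k$. Since $\varphi$ is nondecreasing, $\varphi(t)\le\frac12\gamma^2\max\{t,\bar t_k\}$ on $[0,\beta\rho_k]$. Thus Proposition 3.3 applies with $\sigma=\max\{\sigma_k,\bar t_k\}$, and its output satisfies

$$\|w-x^*\|\le2\beta\sigma\le\eta\rho_k/\beta^2.$$

Hence $\|Q(w)\|\le\eta r_k$ and $\|w-x^k\|\le2\rho_k\le\sqrt{r_k}$. The point is accepted, and

$$\rho_{k+1}\le2\beta\max\{\sigma_k,\bar t_k\}.\tag{3.15}$$

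Call $k\ge k_0$ *regular* if $\bar t_k\le\sigma_k$, and *exceptional* otherwise. For regular $k$, (3.15) implies (3.13), because $c=4\beta/\gamma^2$ and $r_k\le\beta\rho_k$. It remains to count the exceptional iterations.

For an exceptional $k$,

$$r_{k+1}\le(2\beta^4/\eta)\,\bar t_k.$$

This follows from (3.15) if $\bar t_k\le\lambda\rho_k$, and from $r_{k+1}\le r_k\le\beta\rho_k$ otherwise. Choose $t_k\in\mathcal T\cap[\bar t_k/2,\beta\rho_k]$. For exceptional $k'>k$, we obtain

$$t_{k'}\le\beta^2r_{k'}\le\beta^2\eta^{k'-k-1}r_{k+1}\le c_1\eta^{k'-k}t_k,\qquad c_1=4\beta^6/\eta^2.$$

Let $\mathcal K$ be a finite set of exceptional iterations and let $a\ge0$. If some $k\in\mathcal K$ has $t_k\ge a$, let $k'$ be the last such index. Then

$$\sum_{k\in\mathcal K:\ t_k\ge a}\frac a{t_k}\le\sum_{k\in\mathcal K:\ k\le k'}\frac{t_{k'}}{t_k}\le\frac{c_1}{1-\eta}.$$

Applying this to every margin gives

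$$\frac{\gamma^2}2|\mathcal K|\le\sum_{k\in\mathcal K}\frac{\varphi(t_k)}{t_k}\le\sum_\ell p_\ell\sum_{i=1}^s\ \sum_{k\in\mathcal K:\ t_k\ge a_{\ell i}}\frac{a_{\ell i}}{t_k}\le\frac{sc_1}{1-\eta}.$$

There are thus at most $2^{17}s\beta^{14}/(\eta^2(1-\eta))$ exceptional iterations. This proves (i).

(ii) Regular iterations satisfy $r_{k+1}\le c_2r_k^2$ with $c_2=1+c\beta^3(\Gamma+\theta)$, and no iteration increases $r_k$. After a constant number of iterations, $c_2r_k\le1/2$. After $j$ further regular iterations, $c_2r_k\le2^{-2^j}$. Hence $\log_2\log_2(1/\epsilon)+O(1)$ iterations suffice.

A regular iteration costs one sweep and at most $s\nu$ repairs. All other iterations together cost $O(\nu)$ calls. This proves the first bound.

Now let $\theta>0$ and $\theta\ge c\beta^2\Gamma$. Then $2\beta\sigma_k=\theta r_k^2$ for $k\ge k_0$, so (3.5) holds in every regular iteration. Consequently, there is a constant $k_1$ such that every regular iteration $k\ge k_1$ satisfies

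$$r_k<1,\qquad r_{k+1}\le r_k^{3/2},\qquad r_k^3\le a_{\ell i}\le r_k^{1/3}\quad\text{for each deleted }(\ell,i).$$

Suppose that one pair $(\ell,i)$ is deleted in seven such iterations, the first being $k$ and the last $k'$. Then $r_{k'}\le r_k^{(3/2)^6}<r_k^9$, which gives the contradiction

$$a_{\ell i}\le r_{k'}^{1/3}<r_k^3\le a_{\ell i}.$$

These iterations therefore make at most $6s\nu$ repairs in total. The remaining iterations are constant in number and make at most $s\nu$ repairs each. This proves the bound on repairs and (3.14).

(iii) By (3.13), the first regular iteration produces $x^*$. The assertion follows from (i). ∎

*Remark 3.5.* Assertions (i), (iii) and the first bound in (ii) need no knowledge of $\kappa$, $\delta$ or $\Gamma$. In the setting of (3.14), Lemma 3.1 also bounds the work outside the calls. It consists of $O(\nu+\log\log(1/\epsilon))$ strongly monotone affine VIs on $D$, each preceded by a definiteness test, and $O(\nu n^2(1+\log\nu+\log\log(1/\epsilon)))$ further operations. In (iii), the terms involving $\epsilon$ disappear. Sweeps can be done in parallel, but repairs are sequential.

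## 4. Two-stage semi-linear and strongly monotone SVIs.

The constants supplied by Proposition 2.2 may depend on the instance. In this section, we give two classes whose constants depend only on bounds for the data. We use the chain rule matrices (2.1), and $D$ is any nonempty closed convex set.

First consider the semi-linear SVI of [23, section 4]:

$$G_\ell(x,y)=A(x)+B_\ell y,\qquad F_\ell(x,y)=M_\ell y+N_\ell x+q_\ell,\qquad C_\ell=\mathbb R^m_+.\tag{4.1}$$

**PROPOSITION 4.1.** *Let each $M_\ell$ be a P-matrix. Let $L$ bound the norms of $\nabla A(x)$, $B_\ell$, $M_\ell$, $N_\ell$ and the inverses of all principal submatrices $(M_\ell)_{JJ}$. Put $L_\ell=\|N_\ell\|\max_J\|(M_\ell)_{JJ}^{-1}\|$. Suppose that $\nabla A$ is $\Gamma$-Lipschitz and that, for some $\mu>0$,*

$$h^T\nabla A(x)h\ge\Big(\mu+\sum_\ell p_\ell\|B_\ell\|L_\ell\Big)\|h\|^2\qquad\forall\, x,h\in\mathbb R^n.\tag{4.2}$$

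*Then Assumptions 2.1 and 2.2 hold with $s=m$, $\delta=1$, $\omega(t)=\Gamma t$, and $\kappa$ depending only on $L$ and $\mu$.*

*Proof.* The cells are orthants. For the orthant whose positive coordinates are indexed by $J$,

$$K_\ell=\begin{pmatrix}(M_\ell)_{JJ}&0\\(M_\ell)_{J^cJ}&I\end{pmatrix},\qquad P^\Sigma K_\ell^{-1}=\begin{pmatrix}(M_\ell)_{JJ}^{-1}&0\\0&0\end{pmatrix}.$$

Hence $\|K_\ell^{-1}\|\le1+L+L^2$.

A linear complementarity problem with a P-matrix has a unique solution, which depends continuously on its constant term [7]. So $\hat y_\ell$ is piecewise affine with linear parts $-P^\Sigma K_\ell^{-1}N_\ell$, and it is $L_\ell$-Lipschitz. The Newton matrices are $\nabla A(z)-B_\ell P^\Sigma K_\ell^{-1}N_\ell$. Thus (4.2) gives both parts of Assumption 2.2(ii) globally, with modulus $\mu$. In particular, (1.4) is solvable. The two remainders in Assumption 2.2(iii) are at most $\Gamma\|z-x^*\|^2/2$ and zero. ∎

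The full system (1.1)-(1.2) need not be monotone in Proposition 4.1. The second class allows nonlinear second stage problems on arbitrary polyhedra.

**PROPOSITION 4.2.** *Suppose that each $\Theta_\ell=(G_\ell,F_\ell)$ is $L$-Lipschitz and strongly monotone with modulus $\mu$ on $\mathbb R^{n+m}$, and has a $\Gamma_0$-Lipschitz Jacobian. Then Assumptions 2.1 and 2.2 hold with $\delta=1$, $\omega(t)=\Gamma_0(1+L^2/\mu^2)t$, and $\kappa$ depending only on $L$ and $\mu$.*

*Proof.* By strong monotonicity, $\hat y_\ell$ exists, is unique and is $L/\mu$-Lipschitz. The second stage VIs give

$$(F_\ell(\zeta_\ell(x))-F_\ell(\zeta_\ell(x')))^T(\hat y_\ell(x)-\hat y_\ell(x'))\le0.$$

Hence $\hat G_\ell$ and $H$ are strongly monotone with modulus $\mu$, and (1.4) is solvable.

Write $P=P^\Sigma$. If $K_\ell h=f$, then $\mu\|Ph\|^2\le(Ph)^Tf$. Thus $\|Ph\|\le\|f\|/\mu$ and $\|(I-P)h\|\le(1+L/\mu)\|f\|$, which bounds $K_\ell^{-1}$.

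For $h\in\mathbb R^n$, let $d=-PK_\ell^{-1}\nabla_xF_\ell\,h$. Then $d=Pd$ and $P(\nabla_xF_\ell\,h+\nabla_yF_\ell\,d)=0$. Therefore

$$h^TV_\ell h=\begin{pmatrix}h\\d\end{pmatrix}^T\nabla\Theta_\ell\begin{pmatrix}h\\d\end{pmatrix}\ge\mu\|h\|^2.$$

Taylor's formula gives Assumption 2.2(iii). ∎

Combining these propositions with Theorem 3.4 gives the following result.

**COROLLARY 4.3.** *Fix the data bounds in Proposition 4.1 or 4.2, the number $s$, and a bound for $\|x^0-x^*\|$. The parameters of PSNA-R can be chosen so that (3.14) holds with one constant $\bar N$ for all $\nu$, all probabilities and all instances with these bounds. With $\theta=0$, the affine instances are solved exactly in $O(\nu)$ calls. These include the two-stage SLCPs with uniformly Lipschitz and uniformly strongly monotone $\Theta_\ell$.*

## 5. Lower bounds.

In this section, $n=m=1$, $D=\mathbb R$ and $p_\ell=1/\nu$. Both families below satisfy Proposition 4.2 with absolute constants, and we only use instances with $|x^*|\le1$. *Local access* to a function means that a query at $z$ reveals its germ at $z$, and hence its value and all its generalized derivatives there.

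### 5.1. Algorithms with access to $H$ alone.

Consider

$$G_\ell(x,y)=x+y,\qquad F_\ell(x,y)=y-x+\xi_\ell,\qquad C_\ell=\mathbb R_+.\tag{5.1}$$

Then $H(x)=x+\nu^{-1}\sum_\ell\max\{x-\xi_\ell,0\}$ has slopes in $[1,2]$. On this family, the Newton matrix [23, (4.8)] is the left derivative of $H$. The next theorem therefore applies to PSNA. It also applies to deterministic bundle and quasi-Newton methods for (1.4).

**THEOREM 5.1.** *Let $\nu\ge2k+2$. For every deterministic algorithm that makes at most $k$ local queries to $H$, there is an instance of (5.1) on which its output has error at least $(8\nu)^{-k-1}$.*

*Proof.* Let $d_j=(8\nu)^{-j}$. After $j$ queries, we maintain an instance consistent with all answers and with root $\bar x_j$, such that:

- at least $\nu-2j$ of the $\xi_\ell$ equal $\bar x_j$;
- every query point is at distance at least $d_j$ from $\bar x_j$.

Initially all $\xi_\ell=0$ and $\bar x_0=0$.

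Let $j\le k$, $\nu'=\nu-2j\ge2$, $t=d_j/(4\nu)=2d_{j+1}$ and $x'=\bar x_j-t$. If the next query is at distance at least $d_{j+1}$ from $\bar x_j$, keep the instance. Otherwise it is at distance at least $d_{j+1}$ from $x'$, and we move the root to $x'$ as follows.

Put $\lambda=-\nu H(x')\in[\nu t,2\nu t]$. Take $\nu'$ of the values equal to $\bar x_j$. Move one to $x'-\lambda$, one to $\bar x_j+(\nu'-1)t+\lambda$, and the remaining $\nu'-2$ to $x'$. Their sum is unchanged, and they remain within $3\nu t<d_j$ of $\bar x_j$. Hence $H$ is unchanged near every earlier query. The value $H(x')$ increases by $\lambda/\nu$ and becomes zero. Since $d_j-t\ge d_{j+1}$, both properties hold with $\bar x_{j+1}=x'$.

The roots stay in $[-1,0]$. Treating the output as one more query proves the theorem. ∎

An exact solution thus needs more than $\nu/2-1$ sweeps, that is, $\Omega(\nu^2)$ second stage solves. Taking $\nu=2k+2$ shows that a bound valid for all $\nu$ must allow $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ sweeps. So the complexity bounds of Theorem 3.4 cannot be obtained by a sharper analysis of PSNA itself.

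### 5.2. Algorithms with access to individual scenarios.

Consider

$$G_\ell(x,y)=x+y,\qquad F_\ell(x,y)=y-f_\ell(x),\qquad C_\ell=\mathbb R,\tag{5.2}$$

where $f_\ell\in C^2$, $|f_\ell'|\le1/2$ and $|f_\ell''|\le1$. Each $\Theta_\ell$ is strongly monotone with modulus $1/4$. Here $\hat y_\ell=f_\ell$ and $H(x)=x+\nu^{-1}\sum_\ell f_\ell(x)$. We let a call reveal the germ of one $f_\ell$ at one point.

**THEOREM 5.2.** *Let $\nu\ge1$ and $0<\epsilon\le1/2$. A deterministic algorithm that has error at most $\epsilon$ on every instance of (5.2) with $|x^*|\le1$ needs at least $\nu(\log_2\log_2(1/\epsilon)-7)$ calls in the worst case.*

*Proof.* Let $\chi(t)=\max\{1-t^2,0\}^3$. This function is $C^2$, with $|\chi'|\le2$, $|\chi''|\le6$, and $\chi\ge1/3$ on $[-1/2,1/2]$.

Divide the calls into phases $j=2,3,\dots$, where phase $j$ contains $\lceil(1-2^{1-j})\nu\rceil$ calls. Define

$$d_2=1,\qquad d_{j+1}=16^{-j}d_j^2/64.$$

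At the start of phase $j$, we maintain a consistent instance with root $\bar x_j$ such that at most $2^{-j}\nu$ earlier calls have their points in $I_j=[\bar x_j-d_j,\bar x_j+d_j]$. Initially all $f_\ell=0$.

Answer all but the last call of phase $j$ from this instance. More than $2^{-j}\nu$ scenarios then have no answered call in $I_j$. From each of their functions we may subtract

$$\lambda\chi\big((x-\bar x_j)/d_j\big),\qquad0\le\lambda\le2^{-j}d_j^2/6,$$

without changing any answer. This changes $f_\ell'$ and $f_\ell''$ by at most $2^{-j}$, so the bounds in (5.2) are preserved over all phases.

Put $\Lambda_j=4^{-j}d_j^2/27$. On $[\bar x_j,\bar x_j+\Lambda_j]$, the current function satisfies $0\le H\le4^{-j}d_j^2/18$. The largest allowed $\lambda$ lowers $H$ there by at least $4^{-j}d_j^2/18$. Hence any point of this interval can be made the root.

The interval contains $4^j$ disjoint closed intervals of radius $d_{j+1}$. When the last call of the phase arrives, at most $(j-1)\nu$ calls have been made. One of these intervals therefore contains the points of at most $(j-1)4^{-j}\nu\le2^{-j-1}\nu$ calls. Move the root to its center, answer the pending call, and start phase $j+1$. All roots lie in $[0,1]$.

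If the algorithm stops before completing phase $j$, some consistent instance has error at least $\Lambda_j/2>d_{j+1}$. By induction,

$$\log_2(1/d_j)=18\cdot2^{j-2}-4j-10.$$

Phases $2,\dots,j$ contain more than $(j-2)\nu$ calls. An algorithm with at most $N$ calls therefore stops in a phase $j\le\lceil N/\nu\rceil+2$. It follows that $\log_2(1/\epsilon)<72\cdot2^{N/\nu}$, which proves the theorem. ∎

## 6. Conclusions.

Theorem 3.4 gives a version of the superlinear convergence theorem of [23] that is uniform in the number of scenarios, for an algorithm that adds single-scenario repairs to the Newton step. For the strongly monotone class of Proposition 4.2, with fixed bounds large enough to include (5.2), Theorems 3.4 and 5.2 determine the deterministic complexity under local access. It is $\nu\log_2\log_2(1/\epsilon)$ calls, up to an additive $O(\nu)$. In particular, the kinks created by the second stage constraints cost only $O(\nu)$ additional calls in total.

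Our constants are large, and we make no claim about practical running times. The analysis does not cover singular first stage Jacobians or the variants in [23, Theorem 4.5]. It remains open whether the repairs can be grouped into few parallel rounds without increasing their total number.

## REFERENCES

[1] A. Alacaoglu and Y. Malitsky, *Stochastic variance reduction for variational inequality methods*, in Proceedings of the Conference on Learning Theory, 2022.

[2] M. N. Bùi, *A block-activated decomposition algorithm for multi-stage stochastic variational inequalities*, arXiv:2509.26198, 2025.

[3] V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, arXiv:2201.04611, 2022.

[4] J. Cheeger, *Quantitative differentiation: a general formulation*, Comm. Pure Appl. Math., 65 (2012), pp. 1641–1670.

[5] X. Chen, T. K. Pong, and R. J.-B. Wets, *Two-stage stochastic variational inequalities: an ERM-solution procedure*, Math. Program., 165 (2017), pp. 71–111.

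[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[7] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[9] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[10] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program., 58 (1993), pp. 353–367.

[11] Y. Gao, Z. Song, B. Sun, O. Weinstein, and R. Zhang, *Improved reconstruction for Fourier-sparse signals*, arXiv:2205.00658.

[12] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, 12 (1976), pp. 747–756.

[13] C.-P. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

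[14] N. Megiddo, *Linear programming in linear time when the dimension is fixed*, J. ACM, 31 (1984), pp. 114–127.

[15] N. Megiddo and A. Tamir, *Linear time algorithms for some separable quadratic programming problems*, Oper. Res. Lett., 13 (1993), pp. 203–211.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[18] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992), pp. 691–714.

[19] R. T. Rockafellar and J. Sun, *Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging*, Math. Program., 174 (2019), pp. 453–471.

[20] A. Rodomanov and D. Kropotov, *A superlinearly-convergent proximal Newton-type method for the optimization of finite sums*, in Proceedings of the International Conference on Machine Learning, 2016.

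[21] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res., 34 (1986), pp. 250–256.

[22] A. Themelis and P. Patrinos, *SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators*, IEEE Trans. Automat. Control, 64 (2019), pp. 4875–4890.

[23] X. Wang and X. Chen, *Solving two-stage stochastic variational inequalities by a hybrid projection semismooth Newton algorithm*, SIAM J. Sci. Comput., 45 (2023).

[24] M. Zhang, L. Yang, and J. Sun, *A variable-metric inexact progressive hedging algorithm with a lagged stopping criterion for multistage stochastic variational inequalities*, arXiv:2611.13547, 2026.
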